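# An Adaptive Multi-step Levenberg–Marquardt Method with Exponentially Growing Order at Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** With one Jacobian and $t$ function values per cycle, the adaptive multi-step Levenberg–Marquardt (LM) method of Fan, Huang and Pan has worst-case order at most $t+1$. We obtain higher orders from the same number of evaluations. Suppose that the iterates accumulate at a solution near which the local error bound holds and the $p$-th derivative is Lipschitz continuous, where $p\ge1$ is an input. Then the new method converges with an explicit Q-order $a_t(r,p)$, where $r$ is the unknown rank of the Jacobian at that solution. This order equals $t+1$ for $t\le r$, exceeds $t+1$ for $t\ge r+2$, and grows exponentially in $t$ for fixed $r$ and $p$. No general position assumption is made on the iterates. We also prove sharpness among deterministic methods without memory that use the Jacobian only at the starting point and have uniform error constants. No term of the sequence $a_1,\dots,a_t$ can be raised while the earlier terms are kept. For $p=1$, and for $t\le r+1$, the order $a_t$ is maximal without this proviso.

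**Keywords** Nonlinear equations · Levenberg–Marquardt method · Local error bound · Inverse interpolation · Maximal order

**Mathematics Subject Classification** 65H10 · 65K05 · 90C30

## 1 Introduction

Let $F:R^n\to R^m$ be continuously differentiable, with Jacobian $J$. Our subject is the system

$$F(x)=0, \tag{1.1}$$

whose solution set $X^*$ need not consist of isolated points. Throughout, $\|\cdot\|$ is the 2-norm, $F_k=F(x_k)$ and $J_k=J(x_k)$.

The Levenberg–Marquardt (LM) step at $x_k$ is

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k,\qquad \lambda_k=\mu_k\|F_k\|^\delta . \tag{1.2}$$

It gives quadratic convergence under the local error bound condition, as shown by Yamashita and Fukushima [19] for $\delta=2$ and by Fan and Yuan [10] for $1\le\delta\le2$. Because Jacobians are expensive, Fan reused $J_k$ in further steps, reaching order three with two steps [7] and order $t+1$ with $t$ steps [8]. Fan, Huang and Pan [9] let the algorithm choose the number $s\le t$ of steps taken with each Jacobian. Their main result [9, Theorem 3.7] says that such a cycle has order $s+1$ when $J$ is Lipschitz continuous and the error bound holds.

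Later work treats Hölderian assumptions [21], the global cost of reusing $J_k^TJ_k$ [13], and Anderson acceleration of LM steps [5]. To our knowledge, $t+1$ has remained the best Q-order for one Jacobian and $t$ function values under the error bound.

More is known at nonsingular zeros. For one smooth equation in one unknown, Kung and Traub [12] obtained order $2^t$ by inverse interpolation. For $r$ equations in $r$ unknowns, the sequential secant method has as its R-order the positive root of $\tau^{r+1}=\tau^r+1$, provided the iterates stay uniformly in general position [11, 14]. Difference schemes such as Brent's [3] avoid that hypothesis by spending evaluations on auxiliary points.

In this paper we carry inverse interpolation over to systems of any rank, with neither auxiliary points nor a general position hypothesis. For integers $r,p\ge1$ let $N_q=\binom{r+q}{q}$. Define $a_s=a_s(r,p)$ for $s\ge1$ by

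$$a_s=\sum_{q:\,N_q<s}a_{s-N_q}+\#\{q: s\le N_q<s+r\}+\#\{q<p:N_q=s\}, \tag{1.3}$$

where $q$ ranges over $0,\dots,p$. Table 1 lists some values.

**Table 1** Order after one Jacobian and $s$ function values

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Order in [8, 9] | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
| $a_s(1,1)$ | 2 | 3 | 5 | 8 | 13 | 21 | 34 | 55 | 89 | 144 |
| $a_s(2,1)$ | 2 | 3 | 4 | 6 | 9 | 13 | 19 | 28 | 41 | 60 |
| $a_s(2,2)$ | 2 | 3 | 5 | 7 | 11 | 17 | 26 | 40 | 62 | 95 |
| $a_s(2,4)$ | 2 | 3 | 5 | 7 | 11 | 18 | 27 | 41 | 65 | 101 |
| $a_s(3,1)$ | 2 | 3 | 4 | 5 | 7 | 10 | 14 | 19 | 26 | 36 |
| $a_s(3,3)$ | 2 | 3 | 4 | 6 | 8 | 11 | 15 | 22 | 31 | 44 |

Our main result, Theorem 3.8, replaces the order $s+1$ by $a_s(r,p)$. It assumes that the iterates accumulate at a solution where the Jacobian has rank $r$, and near which the error bound holds and the $p$-th derivative is Lipschitz continuous. The case $p=1$ needs no more than the hypotheses of [9]. For $r=1$ and $p\ge s$ we recover the Kung–Traub order $2^s$.

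Theorem 4.2 shows that no term of the sequence $(a_s)$ can be raised while the earlier ones are kept, among deterministic methods without memory that use the same kind of information and have uniform constants. It also shows that no such method improves on $s+1$ when $s\le r$.

Several ingredients have precedents. Truncating the Jacobian near nonisolated solutions is used in [20]. Interpolation weights that penalize Taylor remainders appear in [16]. Bounding a product of successive distances by a volume is familiar from greedy approximation [6]. Our contribution is the volume estimate that yields (1.3), its use to dispense with general position, and the proof of its sharpness.

Section 2 gives the algorithm and its global convergence. Section 3 derives the local order, and Sect. 4 proves sharpness. Section 5 contains closing remarks.

## 2 An Interpolating Multi-step LM Algorithm and Global Convergence

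Each iteration consists of one LM step and at most $t-1$ interpolation steps. As in [9], the LM step is judged by the ratio

$$\rho_k=\frac{Ared_k}{Pred_k}=\frac{\|F_k\|^2-\|F(x_k+d_k)\|^2}{\|F_k\|^2-\|F_k+J_kd_k\|^2},$$

and we set

$$\mu_{k+1}=\begin{cases}c_1\mu_k,&\rho_k<\theta_1,\\ \mu_k,&\theta_1\le\rho_k\le\theta_2,\\ \max\{c_2\mu_k,\mu_{\min}\},&\rho_k>\theta_2.\end{cases} \tag{2.1}$$

We now describe the interpolation steps, suppressing the index $k$. Let $r$ be the number of singular values of $J_k$ larger than $\|F_k\|^{1/2}$. By Lemma 3.5 below, this is eventually the rank at the solution. Let $U\Sigma V^T$ be the corresponding truncated SVD, and put

$$u_1=\Sigma V^Td_k,\qquad B=V\Sigma^{-1}+\frac{(I-VV^T)d_ku_1^T}{\|u_1\|^2},\qquad \Phi(u)=U^TF(x_k+Bu). \tag{2.2}$$

Then $Bu_1=d_k$ and $\Phi'(0)=\Sigma V^TB=I$. With $u_0=0$, we write

$$z_l=x_k+Bu_l,\qquad y_l=\Phi(u_l),\qquad \eta_l=\|y_l\|.$$

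We want to estimate $\Phi^{-1}(0)$. The values of $\Phi^{-1}$ at the nodes $y_l$ are known, and so is its derivative at $y_0$. These data correspond to the functionals

$$\Lambda_lf=f(y_l)\quad(l\ge0),\qquad \Lambda_{-i}f=\eta_0\,\partial_if(y_0)\quad(1\le i\le r).$$

We set $\eta_{-i}=\eta_0$.

Let $M(y)\in R^{N_p}$ be the vector of scaled monomials $(|\beta|!/\beta!)^{1/2}y^\beta$, $|\beta|\le p$. Since $M(y)^TM(y')=\sum_{q=0}^p(y^Ty')^q$, inner products can be computed without forming $M$. Let $e_{-r},\dots,e_t$ be the standard basis of $R^{r+t+1}$, and define

$$v_l=(\Lambda_lM,\ \eta_l^{p+1}e_l),\qquad v_*=(M(0),\ 0). \tag{2.3}$$

Given nonzero $y_0,\dots,y_s$, we compute

$$\alpha=\arg\min_\alpha\Big\|v_*-\sum_{l=-r}^s\alpha_lv_l\Big\|,\qquad u_{s+1}=\eta_0(\alpha_{-1},\dots,\alpha_{-r})^T+\sum_{l=1}^s\alpha_lu_l. \tag{2.4}$$

The second block in (2.3) makes the $v_l$ linearly independent, so $\alpha$ is unique. The new point is accepted if

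$$\|z_{s+1}-x_k\|\le2\|d_k\|\quad\text{and}\quad\|F(z_{s+1})\|\le\tfrac12\|F(z_s)\|. \tag{2.5}$$

**Algorithm 1** (An interpolating multi-step LM algorithm)

**Input:** $x_1\in R^n$, integers $t,p\ge1$, $1\le\delta\le2$, $c_1>1>c_2>0$, $0<\theta_0<\theta_1<\theta_2<1$, $\mu_1\ge\mu_{\min}>0$.

For $k=1,2,\dots$, as long as $J_k^TF_k\ne0$:

1. Compute $d_k$ by (1.2), then $\rho_k$, then $\mu_{k+1}$ by (2.1).
2. If $\rho_k<\theta_0$, set $x_{k+1}=x_k$ and $s_k=0$, and go to the next $k$.
3. Set $z_1=x_k+d_k$ and $s=1$. If $r=0$ or $u_1=0$, go to Step 5.
4. While $s<t$ and $y_s\ne0$, compute $z_{s+1}$ from (2.4). If (2.5) holds, increase $s$ by one; otherwise leave the loop.
5. Set $x_{k+1}=z_s$ and $s_k=s$.

An iteration uses at most one Jacobian, one SVD and $t$ new values of $F$. The least squares problems (2.4) have at most $r+t$ unknowns. By construction, $\|F_k\|$ is nonincreasing.

The next estimate is due to Powell [15]; see also [9, Lemma 2.1].

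**Lemma 2.1** *The step* (1.2) *satisfies*

$$Pred_k\ge\|J_k^TF_k\|\min\{\|d_k\|,\ \|J_k^TF_k\|/\|J_k\|^2\}.$$

**Theorem 2.2** *If $F$ and $J$ are Lipschitz continuous on $R^n$, then Algorithm 1 either terminates or satisfies $\lim_{k\to\infty}\|J_k^TF_k\|=0$.*

*Proof* Since $J$ is bounded, we may assume that $\|F_k\|$ is bounded away from zero. Then $\lambda_k/\mu_k$ lies between two positive constants, and $\|d_k\|\le\|F_k\|/(2\sqrt{\lambda_k})$ is bounded. By (1.2) and Taylor's theorem,

$$Pred_k=\|J_kd_k\|^2+2\lambda_k\|d_k\|^2,\qquad |Ared_k-Pred_k|=O(\|d_k\|^2).$$

Hence $|\rho_k-1|=O(1/\mu_k)$, and $\mu_k$ is bounded by (2.1). Each rejection multiplies $\mu_k$ by $c_1$, so infinitely many LM steps are accepted. For these,

$$\|F_k\|^2-\|F_{k+1}\|^2\ge2\theta_0\lambda_k\|d_k\|^2\ge\frac{2\theta_0\lambda_k\|J_k^TF_k\|^2}{(\|J_k\|^2+\lambda_k)^2}.$$

Thus $J_k^TF_k\to0$ along the accepted iterations. A rejected iteration has the same iterate as the next accepted one, which gives the full limit. □

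## 3 Local Convergence

We first show that the iterates converge, then reduce (1.1) to a nonsingular system in $r$ unknowns, and finally estimate the interpolation error. Our hypotheses are as follows.

**Assumption 3.1** Algorithm 1 generates an infinite sequence with an accumulation point $x^*\in X^*$.

**Assumption 3.2** Near $x^*$, $F$ is $p$ times differentiable and its $p$-th derivative is Lipschitz continuous.

**Assumption 3.3** There is $\kappa>0$ such that $\|F(x)\|\ge\kappa\operatorname{dist}(x,X^*)$ for all $x$ near $x^*$.

Unlike [9], we do not assume that the iterates remain near $x^*$. In this section, $A\lesssim A'$ means $A\le CA'$ for all large $k$, with $C$ independent of $k$. We write $A\asymp A'$ if also $A'\lesssim A$. The $C^{p,1}$ norm of a function on a ball is the maximum of the bounds on its derivatives of orders $0,\dots,p$ and the Lipschitz constant of the last one.

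### 3.1 The LM Step and the Reduced System

**Lemma 3.4** *Under Assumptions 3.1–3.3, $x_k\to x^*$, the sequence $\mu_k$ is bounded, and the LM step is accepted for all large $k$. Moreover, $J(x^*)\ne0$ and*

$$\|x_k-x^*\|\asymp\|F_k\|\asymp\|d_k\|. \tag{3.1}$$

*Proof* Consider any $x_k$ in a small ball about $x^*$. The constants below use only $\mu_k\ge\mu_{\min}$. Let $\bar x_k$ be a nearest solution and $w=x_k-\bar x_k$. Then $\|w\|\le\|F_k\|/\kappa$ and $\|F_k-J_kw\|\le C\|F_k\|^2$. Since $\delta\le2$,

$$\|d_k\|\le\|w\|+\frac{C\|F_k\|^2}{2\sqrt{\lambda_k}}\le C'\|F_k\|.$$

Also $\|J_k^TF_k\|\|w\|\ge F_k^TJ_kw\ge\|F_k\|^2/2$, so

$$\|J_k^TF_k\|\ge\tfrac\kappa2\|F_k\|. \tag{3.2}$$

Lemma 2.1 now gives $Pred_k\ge c\|F_k\|\|d_k\|$ with $c>0$, whereas $|Ared_k-Pred_k|=O(\|F_k\|\|d_k\|^2)$.

If the ball is small enough, it follows that $\rho_k>\theta_2$. The step is then accepted, $\mu_{k+1}\le\mu_k$, and

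$$2\|F_k\|(\|F_k\|-\|F_{k+1}\|)\ge Ared_k\ge\theta_2c\|F_k\|\|d_k\|.$$

Together with (2.5), this yields

$$\|x_{k+1}-x_k\|\le2\|d_k\|\le C''(\|F_k\|-\|F_{k+1}\|). \tag{3.3}$$

We finish with the usual capture argument (cf. [1]). Choose $k_0$ so that $\|x_{k_0}-x^*\|+C''\|F_{k_0}\|$ is less than the radius of the ball. Summing (3.3) shows inductively that all later iterates stay in the ball and form a path of finite length. Hence $x_k\to x^*$, $\|x_k-x^*\|\le C''\|F_k\|$ for $k\ge k_0$, and $\mu_k$ is bounded.

Finally, $\|F_k\|\lesssim\|x_k-x^*\|$ by smoothness. Inequality (3.2) gives $\|d_k\|\gtrsim\|F_k\|$ and $J(x^*)\neq0$. □

**Lemma 3.5** *Under Assumptions 3.1–3.3, for all large $k$ we have $r=\operatorname{rank}J(x^*)$, $u_1\ne0$, $\|B\|\lesssim1$ and $\eta_1\lesssim\eta_0^2$. There is $\varrho>0$, independent of $k$, such that*

$$\|\Phi'(u)-I\|\le\tfrac12,\qquad\|\Phi(u)\|\le\|F(x_k+Bu)\|\le2\|\Phi(u)\|\qquad(\|u\|\le\varrho). \tag{3.4}$$

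*The inverse $g$ of this restriction of $\Phi$ is defined on $\|y\|\le\varrho/4$, and its $C^{p,1}$ norm there is bounded independently of $k$.*

*Proof* The rank of $J$ is locally constant on $X^*$ [2]; we include a short argument. Take $\bar x\in X^*$ near $x^*$ and a unit vector $w\perp\ker J(\bar x)$. For $h>0$, let $\bar x+hw_h$ be a solution nearest to $\bar x+hw$. Then $\|w_h\|\le2$, and all cluster points of $w_h$ as $h\to0$ lie in $\ker J(\bar x)$. Thus $\liminf\|w-w_h\|\ge1$, and Assumption 3.3 gives $\|J(\bar x)w\|\ge\kappa$. So every nonzero singular value of $J(\bar x)$ is at least $\kappa$, and continuity of singular values proves the claim.

Compare $J_k$ with $J(\bar x_k)$. Exactly $\operatorname{rank}J(x^*)$ singular values of $J_k$ are at least $\kappa/2$, and the others are $O(\|F_k\|)$. This identifies $r$.

It also shows that $\|(I-UU^T)J(x)\|\le\kappa/2$ on a fixed small ball about $x^*$, for all large $k$. For $x$ in the ball of half that radius, we integrate from a nearest solution to $x$ and use Assumption 3.3. This gives $\|(I-UU^T)F(x)\|\le\|F(x)\|/2$, and therefore

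$$\|U^TF(x)\|\le\|F(x)\|\le2\|U^TF(x)\|. \tag{3.5}$$

In particular, $\eta_0\asymp\|F_k\|$ and $\lambda_k\lesssim\eta_0$. By (1.2), $u_1=-\Sigma^2(\Sigma^2+\lambda_kI)^{-1}y_0$, so $\|u_1+y_0\|\lesssim\eta_0^2$. Hence $\|u_1\|\asymp\|d_k\|$ and $\|B\|\lesssim1$.

Consequently $\Phi$ has uniformly bounded $C^{p,1}$ norm on a fixed ball. With $\Phi'(0)=I$ and (3.5), this gives (3.4) and $y_1=y_0+u_1+O(\eta_0^2)=O(\eta_0^2)$.

By (3.4), $\Phi$ is injective on $\|u\|\le\varrho$, and its image contains the ball of radius $\varrho/2$ about $y_0$. The bounds on $g$ follow from $g'=(\Phi'\circ g)^{-1}$ and the chain rule. □

### 3.2 Interpolation Errors and Volumes

The two lemmas of this subsection concern arbitrary nodes $y_l\in R^r$ with $y_0\neq0$. For the vectors (2.3), let

$$S_j=\operatorname{span}\{v_{-r},\dots,v_j\},\qquad E_j=\operatorname{dist}(v_*,S_j).$$

Let $W_j$ be the volume of the parallelepiped spanned by $v_{-r},\dots,v_j$, and let $W_j^*$ be the volume when $v_*$ is adjoined. Then

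$$W_j=W_{j-1}\operatorname{dist}(v_j,S_{j-1}),\qquad W_j^*=W_jE_j. \tag{3.6}$$

For $\eta_0\le1$ we have $\eta_0^r\le W_0\le C\eta_0^r$. The lower bound comes from the minor belonging to the monomials of degree at most one, and the upper bound from Hadamard's inequality.

**Lemma 3.6** *Let $0<\eta_l\le\eta_0\le1$ for $0\le l\le j$, and let $\alpha$ minimize $\|v_*-\sum_{l=-r}^j\alpha_lv_l\|$. There is $C=C(r,p,t)$ such that, for every $f$ of class $C^{p,1}$ on $\|y\|\le\eta_0$,*

$$\Big|f(0)-\sum_{l=-r}^j\alpha_l\Lambda_lf\Big|\le C\|f\|_{C^{p,1}}E_j. \tag{3.7}$$

*Moreover, for $\|y\|\le\eta_0$ and $1\le l\le j$,*

$$\operatorname{dist}\big((M(y),0)-v_*,S_{-1}\big)\le C\eta_0\|y\|,\qquad\operatorname{dist}(v_l-v_*,S_{-1})\le C\eta_0\eta_l. \tag{3.8}$$

*Proof* Write $f=\pi^TM+R$, where $\pi^TM$ is the Taylor polynomial of degree $p$ at $0$. Then $\Lambda_lR=\omega_l\eta_l^{p+1}$, and both $\pi$ and the $\omega_l$ are $O(\|f\|_{C^{p,1}})$. The error in (3.7) is the inner product of $(\pi,\omega)$ with $v_*-\sum\alpha_lv_l$, which proves (3.7).

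Next let $y=(Y_1,\dots,Y_r)^T$, and subtract $\sum_i(Y_i/\eta_0)v_{-i}$ from $(M(y),0)-v_*$. The first block of the result is $M(y)-M(0)-M'(y_0)y=O(\eta_0\|y\|)$. The second block has norm $\eta_0^p\|y\|$. This proves the first bound in (3.8). The second follows because $\eta_l^{p+1}\le\eta_0\eta_l$. □

We record some consequences of (1.3), and set $a_0=1$. Since $N_0=1$, $N_1=r+1$ and $N_2\ge2r+1$,

$$a_s=s+1\quad(s\le r),\qquad a_{r+1}=\begin{cases}r+2,&p=1,\\ r+3,&p\ge2,\end{cases}\qquad a_s\ge a_{s-1}+a_{s-r-1}\quad(s\ge r+2). \tag{3.9}$$

The last relation is an equality for $p=1$. In particular, the $a_s$ are strictly increasing integers.

Put $\nu(i)=\#\{0\le q\le p:N_q\le i\}$ and $T_s=r+a_1+\dots+a_s$. Then

$$T_s=\sum_{l=1}^s\nu(s-l)a_l+\sum_{i=s}^{s+r-1}\nu(i)+\min\{\nu(s)+1,p+1\}. \tag{3.10}$$

Indeed, both sides equal $r$ at $s=0$. From $s-1$ to $s$, the three terms on the right increase by the three terms of (1.3).

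**Lemma 3.7** *Let $1\le s\le t$ and $0<\varepsilon\le1$. Let the nodes be $y_l=\varepsilon^{a_l}\xi_l$ with $\|\xi_l\|\le K$. Then, with $C=C(r,p,t,K)$,*

$$W_s\le C\varepsilon^{T_s},\qquad W_{s-1}^*\le C\varepsilon^{T_s}\|\xi_1\|\cdots\|\xi_{s-1}\|. \tag{3.11}$$

*Proof* Consider the matrix with rows $v_{-r},\dots,v_s$. By the Cauchy–Binet formula, $W_s^2$ is the sum of the squares of its maximal minors. Give each monomial column the degree of its monomial, and give each column of the second block the degree $p+1$. In nondecreasing order, the column degrees are $\nu(0),\nu(1),\dots$. An entry in row $l$ and in a column of degree $q$ is $O(\eta_l^q)$.

Expand a maximal minor along the rows $1,\dots,s$. Each term is a product of entries of these rows, in columns of degrees $q_1,\dots,q_s$, with a minor of the rows $-r,\dots,0$ on $r+1$ other columns. Call the latter the *base minor*, and let $D$ be the sum of its column degrees. The term is bounded by

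$$C\varepsilon^{\Gamma}\prod_{l=1}^s\|\xi_l\|^{q_l},\qquad \Gamma=D+\sum_{l=1}^sa_lq_l. \tag{3.12}$$

We claim that $\Gamma\ge T_s$ for every nonzero term.

Write

$$\Gamma=\Big(D+\sum_lq_l\Big)+\sum_lq_l+\sum_l(a_l-2)q_l .$$

The columns are distinct and $2=a_1<\dots<a_s$. Hence the three parts are at least

$$\sum_{i=0}^{s+r}\nu(i),\qquad\sum_{i=0}^{s-1}\nu(i),\qquad\sum_l(a_l-2)\nu(s-l), \tag{3.13}$$

the last by the rearrangement inequality. By (3.10), the sum $T'$ of these bounds satisfies

$$T_s-T'=\min\{\nu(s)+1,p+1\}-\nu(s+r).$$

So the claim holds unless $\nu(s)=\nu(s+r)=q\le p$ and $\Gamma=T'=T_s-1$.

In that case the first two bounds in (3.13) are attained. The degrees of all the columns are then $\nu(0),\dots,\nu(s+r)$, and those used by the rows $1,\dots,s$ are $\nu(0),\dots,\nu(s-1)$. Thus every column of the base minor is a monomial $f$ of degree $q$. Euler's identity $y_0^T\nabla f(y_0)=qf(y_0)$ is then a linear relation among its rows, so the term vanishes. This proves the claim and the first bound in (3.11).

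For the second bound take $\xi_s=0$, so that $v_s=v_*$. In a nonzero term, row $s$ must use the only column of degree zero. Hence $q_l\ge1$ for $l<s$, and (3.12) gives the result. □

### 3.3 Convergence Order of Algorithm 1

**Theorem 3.8** *Let Assumptions 3.1–3.3 hold, let $r=\operatorname{rank}J(x^*)$, and let $a_s=a_s(r,p)$ be given by* (1.3)*. Then $x_k\to x^*$. There is $C>0$ such that, for all large $k$, we have $s_k=t$ and*

$$\|F(z_s)\|\le C\|F_k\|^{a_s}\qquad(1\le s\le t), \tag{3.14}$$

$$\|d_{k+1}\|\le C\|d_k\|^{a_t},\qquad\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{a_t}. \tag{3.15}$$

*Proof* We show by induction on $s\le t$ that, for large $k$, the point $z_s$ is computed and accepted, $\|u_s\|\le\varrho$, and

$$\eta_s\lesssim E_{s-1},\qquad\eta_s\lesssim\eta_0^{a_s}. \tag{3.16}$$

Such a point has $y_s\neq0$. Otherwise (3.4) would give $F(z_s)=0$, and the algorithm would terminate.

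For $s=1$, Lemmas 3.4 and 3.5 give everything except $\eta_1\lesssim E_0$. Apply (3.7) with $j=0$ to $f(y)=\|y-y_0\|^2$. All the $\Lambda_lf$ vanish, so $\eta_0^2\lesssim E_0$, as required.

Now let $2\le s\le t$, and assume the assertion for smaller indices. Since $g(y_l)=u_l$ and $g'(y_0)=I$, formula (2.4) reads $u_s=\sum_{l<s}\alpha_l\Lambda_lg$. By Lemma 3.6,

$$\|u_s-g(0)\|\lesssim E_{s-1}\le\operatorname{dist}(v_{s-1}-v_*,S_{-1})\lesssim\eta_0\eta_{s-1}.$$

As $\|g(0)\|\le2\eta_0$, we have $\|u_s\|\le\varrho$ for large $k$. Then (3.4) gives

$$\eta_s\lesssim E_{s-1}\lesssim\eta_0\eta_{s-1},\qquad\|z_s-z_1\|\lesssim\|y_s-y_1\|\lesssim\eta_0^2.$$

Because $\eta_0\asymp\|d_k\|\to0$, the point $z_s$ passes both tests in (2.5).

It remains to bound $E_{s-1}$. For $1\le l<s$, (3.8) and (3.16) imply

$$\operatorname{dist}(v_l,S_{l-1})\ge E_{l-1}-C\eta_0\eta_l\gtrsim\eta_l.$$

Hence, by (3.6),

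$$W_{s-1}\gtrsim\eta_0^r\,\eta_1\cdots\eta_{s-1}.$$

By the induction hypothesis, Lemma 3.7 applies with $\varepsilon=\eta_0$. It gives

$$W_{s-1}^*\lesssim\eta_0^{T_s}\prod_{l=1}^{s-1}\frac{\eta_l}{\eta_0^{a_l}}=\eta_0^{r+a_s}\,\eta_1\cdots\eta_{s-1}.$$

Dividing, we obtain $E_{s-1}\lesssim\eta_0^{a_s}$, which completes the induction.

Now (3.14) follows from (3.4) and (3.16), and (3.15) follows from (3.1). □

By (3.9), $a_t>t+1$ whenever $t\ge r+2$, and also for $t=r+1$ if $p\ge2$. For $s>N_p$, (1.3) reduces to $a_s=\sum_{q=0}^pa_{s-N_q}$. Let $\tau>1$ be the root of

$$\sum_{q=0}^p\tau^{-N_q}=1.$$

Induction shows that $a_s/\tau^s$ stays between two positive constants depending only on $r$ and $p$.

A finer analysis of the algorithm in [9] could not give these orders. For $F(x)=x+x^2$ and $z_0>0$, its steps satisfy $z_j\ge z_{j+1}\ge z_jz_0/(1+2z_0)$ for every LM parameter. So $s$ of them have order at most $s+1$.

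## 4 Sharpness of the Orders

Let $\mathcal F_{r,p}$ be the class of $C^\infty$ maps $F:R^r\to R^r$ such that the derivatives of $F(x)-x$ of orders $1,\dots,p+1$ have norm at most $1/2$ everywhere. Each such map has a unique zero $x^*$ and satisfies the error bound with $\kappa=1/2$. Adding dummy variables and zero equations gives problems of rank $r$ for any $m,n\ge r$.

A *method* is a deterministic rule which, given a starting point $z_0$, determines each $z_j$ from

$$z_0,\quad J(z_0),\quad F(z_0),\dots,F(z_{j-1}).$$

No continuity or bound on the arithmetic is required. A method has *order $b$ at step $s$* if there are $C,\varepsilon_0>0$ such that

$$\|z_s-x^*\|\le C\|z_0-x^*\|^b\quad\text{for all }F\in\mathcal F_{r,p}\text{ and }\|z_0-x^*\|\le\varepsilon_0 .$$

Methods that carry information between cycles, such as Werner's [17], are outside this definition.

For a fixed $\mu_k$, the estimates of Sect. 3 for a single iteration are uniform on $\mathcal F_{r,p}$. Thus one iteration of Algorithm 1, with its last point repeated if it stops early, has order $a_s$ at each step $s\le t$.

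We first show that the exponent in Lemma 3.7 is attained for generic nodes. Let $\bar\xi=(1,0,\dots,0)^T\in R^r$.

**Lemma 4.1** *For each $s\ge1$ there is a polynomial $Q_s\geq 0$, with $Q_s(\bar\xi,\cdot)\not\equiv0$, such that for the nodes $y_l=\varepsilon^{a_l}\xi_l$,*

$$(W_{s-1}^*)^2=\varepsilon^{2T_s}\big(Q_s(\xi_0,\dots,\xi_{s-1})+O(\varepsilon)\big),$$

*uniformly for bounded $\xi_l$.*

*Proof* After the factor $\eta_0$ is taken out of each of the rows $-r,\dots,-1$, all entries of the Gram matrix are polynomials in the nodes. So $(W_{s-1}^*)^2$ is a polynomial in $\varepsilon$ and the $\xi_l$. It is divisible by $\varepsilon^{2T_s}$ by Lemma 3.7, which gives the expansion.

By the Cauchy–Binet formula, it remains to find, for $\xi_0=\bar\xi$ and $\xi_s=0$, one maximal minor in which the coefficient of $\varepsilon^{T_s}$ is not identically zero. We prescribe a degree for each row:

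- row $l$ gets $\nu(s-l)$, for $0\le l\le s$;
- row $-1$ gets $\min\{\nu(s)+1,p+1\}$;
- row $-i$ gets $\nu(s+i-1)$, for $2\le i\le r$.

A row $l$ of degree $p+1$ is assigned its own column $e_l$ in the second block. For a degree $q\le p$, the rows $0$ and $-1$ are assigned $Y_1^q$, and a row $-i$ with $i\ge2$ is assigned $Y_1^{q-1}Y_i$. The remaining rows are assigned distinct unused monomials of their degrees. There are enough of these, because the rows other than $-1$ have degrees $\nu(0),\dots,\nu(s+r-1)$, and row $-1$ uses no monomial of degree at most $\nu(s)$.

Expand the minor on these columns as in Lemma 3.7, and consider the term given by this assignment. At $y_0=\varepsilon\bar\xi$, its base minor is diagonal apart from the block of the rows $0$ and $-1$. With $q=\nu(s)$, this block is, up to column scaling,

$$\begin{pmatrix}1&1\\q&q+1\end{pmatrix},\qquad\begin{pmatrix}1&0\\q&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1&0\\0&1\end{pmatrix}.$$

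So the term is nonzero, and by (3.10) its power of $\varepsilon$ is $T_s$.

Every nonzero term is a multiple of a power of $\varepsilon$ times $\prod_{l=1}^{s-1}\phi_l(\xi_l)$. Here $\phi_l$ is a monomial of degree at most $p$ or the function $\|\cdot\|^{p+1}$. Different terms have different tuples $(\phi_l)$, and the corresponding products are linearly independent. Hence the chosen term is not cancelled. □

Define $\bar a_0=1$ and $\bar a_{j+1}=\bar a_j+\bar a_{\max\{0,j+1-r\}}$.

**Theorem 4.2** *Suppose that a method has order $b$ at step $s$ on $\mathcal F_{r,p}$. Then $b\le\bar a_s$. Moreover, $b\le a_s(r,p)$ in each of the following cases:*

(i) *the method has order $a_l(r,p)$ at every step $l<s$;*

(ii) *$p=1$;*

(iii) *$s\le r+1$.*

The proof moves the zero without changing the data already seen. This device is classical, as are such bounds for smooth scalar equations [4, 18].

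*Proof* Here constants are independent of a small parameter $\varepsilon>0$. Fix a $C^\infty$ function $\psi$ on $R^r$ that equals $1$ for $\|y\|\le1/4$ and $0$ for $\|y\|\ge1/2$.

*The construction.* Let $1=b_0<b_1<\dots<b_s$ be integers. Fix $z_0$, and put $\zeta_0=z_0-\varepsilon\bar\xi$ and $G_0(x)=x-\zeta_0$.

At stage $j=1,\dots,s$ we have a map $G_{j-1}\in\mathcal F_{r,p}$ with zero $\zeta_{j-1}$, on which the method produces $z_1,\dots,z_j$. Let $\Omega_j$ be the closed ball of radius $\varepsilon^{b_j}$ about $\zeta_{j-1}$. Suppose that there is a scalar $C^\infty$ function $\chi_j$, with derivatives of orders $0,\dots,p+1$ bounded by a constant, such that

$$\nabla\chi_j(z_0)=0,\qquad\chi_j(z_l)=0\quad(0\le l<j),\qquad\chi_j\gtrsim\varepsilon^{b_j}\ \text{ on }\Omega_j. \tag{4.1}$$

For any $\zeta_j$ with $\|\zeta_j-\zeta_{j-1}\|\le\gamma_j\varepsilon^{b_j}$, set

$$G_j(x)=G_{j-1}(x)-\frac{\chi_j(x)}{\chi_j(\zeta_j)}G_{j-1}(\zeta_j).$$

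The derivatives of the added term up to order $p+1$ are $O(\gamma_j)$. We fix the constant $\gamma_j\in(0,1/2]$ so that they are at most $1/(2s)$. Then $G_j\in\mathcal F_{r,p}$, its zero is $\zeta_j$, and the method produces the same $z_1,\dots,z_j$ on it. The balls $\Omega_j$ are nested, so

$$\|\zeta_j-\zeta_l\|\le\varepsilon^{b_l+1}\qquad(j\ge l). \tag{4.2}$$

At the last stage we choose $\zeta_s$ with $\|z_s-\zeta_s\|\ge\gamma_s\varepsilon^{b_s}$. Since $\|z_0-\zeta_s\|\le2\varepsilon$, letting $\varepsilon\to0$ gives $b\le b_s$. It remains to choose the $b_j$ and the earlier $\zeta_j$ so that the functions $\chi_j$ exist.

*The bound $b\le\bar a_s$.* Take $b_j=\bar a_j$. At stage $j$, pick a hyperplane containing the points $z_l$ with $\max\{0,j-r+1\}\le l\le j$; there are at most $r$ of them. Choose $\zeta_j$ at distance at least $\gamma_j\varepsilon^{b_j}$ from it. Let $\ell_j$ be the affine function that vanishes on the hyperplane and has $\ell_j(\zeta_j)=\varepsilon^{b_j}$. Then $\|\nabla\ell_j\|\le1/\gamma_j$, and $\ell_j\ge\varepsilon^{b_j}/2$ on $\Omega_{j+1}$. The same holds for $\ell_0(x)=\bar\xi^T(z_0-x)$, with $\gamma_0=1$.

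Put

$$\chi_0(x)=\ell_0(x)\psi(x-z_0),\qquad\chi_{j+1}=\ell_j\chi_i,\qquad i=\max\{0,j+1-r\}.$$

If $i\ge1$, then $\chi_i$ has a double zero at $z_0$ and vanishes at $z_1,\dots,z_{i-1}$, while $\ell_j$ vanishes at $z_i,\dots,z_j$. If $i=0$, both factors vanish at $z_0$, and $\ell_j$ vanishes at $z_1,\dots,z_j$. In both cases the derivatives are bounded, and $\chi_{j+1}\gtrsim\varepsilon^{b_j+b_i}=\varepsilon^{b_{j+1}}$ on $\Omega_{j+1}$. So (4.1) holds.

*Case* (ii). Take $b_j=a_j(r,1)$, and choose $\zeta_j$ and $\ell_j$ as above. Now let $i=\max\{0,j-r\}$, so that $b_{j+1}=b_j+b_i$ by (3.9). Put

$$\chi_{j+1}(x)=h\,\ell_j(x)\,\psi\big((x-\zeta_j)/h\big),\qquad h=\gamma_i\varepsilon^{b_i}.$$

For $l\le i$, (4.2) gives $\|z_l-\zeta_j\|\ge(\gamma_l-\varepsilon)\varepsilon^{b_l}>h/2$, so $\chi_{j+1}$ vanishes near $z_l$. For $i<l\le j$ we have $\ell_j(z_l)=0$. On the support, $|\ell_j|\lesssim h$, so the derivatives up to order two are bounded. Finally, $\chi_{j+1}\ge h\varepsilon^{b_j}/2$ on $\Omega_{j+1}$. Thus (4.1) holds.

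*Case* (iii). For $p=1$ this is contained in (ii). For $p\ge2$ and $s\le r+1$, (3.9) gives $a_s=\bar a_s$.

*Case* (i). Take $b_j=a_j$ and write $\xi_j=(z_j-\zeta_j)/\varepsilon^{a_j}$, so that $\xi_0=\bar\xi$. For $1\le j<s$, the hypothesis applied to $G_{j-1}$ gives $\|z_j-\zeta_{j-1}\|\lesssim\varepsilon^{a_j}$. Choosing $\zeta_j$ therefore amounts to choosing $\xi_j$ in a ball of radius $\gamma_j$ with bounded center.

By Lemma 4.1,

$$Q(\xi_1,\dots,\xi_{s-1})=\prod_{j=1}^sQ_j(\bar\xi,\xi_1,\dots,\xi_{j-1})\prod_{j=1}^{s-1}\|\xi_j\|^2$$

is a nonzero polynomial. We choose $\xi_j$ in its ball to maximize the norm of the coefficient vector of $Q(\xi_1,\dots,\xi_j,\cdot)$. For vector-valued polynomials of bounded degree, the maximum on such a ball is at least a constant times the coefficient norm. By induction, all these norms are $\gtrsim1$. The $\xi_l$ are bounded, so every factor of $Q$ that is already determined is bounded away from zero. At the start of stage $j$ we thus have

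$$Q_j(\xi_0,\dots,\xi_{j-1})\gtrsim1,\qquad\|\xi_l\|\asymp1\quad(l<j).$$

Now apply Sect. 3.2 to the nodes $y_l=z_l-\zeta_{j-1}$, $0\le l<j$. By (4.2), $y_l=\varepsilon^{a_l}(\xi_l+O(\varepsilon))$, so $\eta_l\asymp\varepsilon^{a_l}$. Lemmas 3.7 and 4.1, and the bound on $W_0$ when $j=1$, give

$$E_{j-1}=W_{j-1}^*/W_{j-1}\gtrsim\varepsilon^{T_j-T_{j-1}}=\varepsilon^{a_j}.$$

Let $w=(\pi,\omega)$ be the unit vector orthogonal to $S_{j-1}$ with $w^Tv_*=E_{j-1}$. Define

$$f(y)=\psi(y)\,\pi^TM(y)+\sum_{l=0}^{j-1}\omega_l\eta_l^{p+1}\psi\Big(\frac{y-y_l}{\eta_l}\Big)+\eta_0^p\,\psi\Big(\frac{y-y_0}{\eta_0}\Big)\sum_{i=1}^r\omega_{-i}(y-y_0)_i .$$

Its derivatives up to order $p+1$ are bounded. For small $\varepsilon$, the balls $\|y-y_l\|\le\eta_l/2$ are disjoint from each other and from the ball $\|y\|\le\varepsilon^{a_j}$. Hence $\Lambda_lf=w^Tv_l=0$ for $-r\le l<j$. For $\|y\|\le\varepsilon^{a_j}$, (3.8) gives

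$$f(y)=w^T(M(y),0)\ge E_{j-1}-C\varepsilon^{a_j+1}\gtrsim\varepsilon^{a_j}.$$

Thus $\chi_j(x)=f(x-\zeta_{j-1})$ satisfies (4.1). □

For example, for two smooth equations in two unknowns, the maximal orders with one, two and three function values are exactly $2$, $3$ and $5$.

## 5 Conclusion

Under the local error bound and Lipschitz continuity of the $p$-th derivative, one Jacobian and $t$ function values per iteration give Q-order $a_t(r,p)$. At fixed rank this grows exponentially in $t$, already under the hypotheses of [9]. For $t\le r$ the order remains $t+1$, and no method in the class of Sect. 4 does better.

One case of optimality is left open. For $p\ge2$ and $t\ge r+2$, we have not excluded that a method which gives up accuracy at intermediate points reaches a final order between $a_t$ and $\bar a_t$. Our results are asymptotic and assume exact arithmetic, and we report no numerical experiments.
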